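# Tight error bounds for adaptive gap-based exploration in semi-overlapping multi-bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential error bounds for the GapE algorithm require the complexity of the problem as an input. The adaptive variant A-GapE, proposed in 2011, estimates it online, and Antos, Millinghoffer and Antal (2025) list its analysis as an open problem. We show that their bound cannot be extended to A-GapE, and we determine what replaces it. Take a budget $n$, $G$ evaluation groups, complexity $\bar H$, $l$ initial pulls per group, and an exploration factor $\eta$ with $1/\eta\notin\mathbb N$. The worst-case error exponent of A-GapE has order
$$\min\left\{\sqrt{\frac n{\bar H}}+\frac l{\bar H},\ \ \frac{n}{\bar H\,G^{1/\lceil 1/\eta\rceil}}\right\}$$
once this quantity exceeds a logarithmic threshold. Thus the error can be $\exp(-\Theta(\sqrt n))$ on three fixed Bernoulli arms, and adaptation costs a power of the number of arms.

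For known complexity, the admissible exploration factor can be raised to any value below $1$ and to no value above $1$. This refutes the $r$-order bound of Antos et al. for every $r\ge2$. Finally, a self-consistent tuning of GapE needs no knowledge of the complexity and attains the optimal order $n/(\bar H\log G)$.

## 1 Introduction

In *multi-bandit best arm identification*, a forecaster divides $n$ trials among several multi-armed bandits and then recommends an arm in each. The *Gap-based Exploration* algorithm (GapE) of Gabillon et al. (2011) has an error probability that is exponentially small in $n/H$, where $H$ is the sum of the inverse squared gaps.

Antos et al. (2025) extend the model to *semi-overlapping multi-bandits* (SOMMABs), in which one trial evaluates a group of arms from different bandits. They add an initialization length $l$, lower the constant in the exponent from $144$ to $41$, and state a further gain of a factor $r$ when all groups have at least $r$ arms.

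**The tuning problem.** These guarantees use an exploration parameter $a\approx\eta n/H$, although $H$ depends on the very means that are being learned. Gabillon et al. therefore propose A-GapE, which substitutes a running, optimistic estimate of $H$. It does well in their simulations but comes without a proof. Antos et al. ask for bounds on it. They also point out that the analysis covers only $\eta\le0.66$, whereas simulations favour $\eta\in[2,8]$, and that the best choice of $l$ is unknown. These points lead to one question:

*For which tunings of GapE does an exponential error bound hold, and what is the true error rate when the complexity is estimated?*

**Two barriers.** The estimate can fail in either direction.

1. *It can be too large.* If the best arm starts badly, two equally good inferior arms appear to compete for first place. The estimate then grows with every trial spent on them, and exploration of the best arm stops after order $\sqrt n$ pulls.
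2. *It can be too small.* Hard arms reveal their difficulty late. Each layer of easier arms can in turn appear to carry nearly all the complexity, and then receives about $\eta n$ trials. More than $1/\eta$ such layers exhaust the budget.

In this paper we turn both mechanisms into lower bounds. An upper bound, valid for every SOMMAB, shows that together they determine the worst case. We also locate the threshold for $\eta$ when the complexity is known, and give a tuning that avoids both barriers.

Section 2 reviews related work, and Sections 3 and 4 define the problem and the algorithms. Section 5 states and proves the bounds, and Section 6 transfers them to support network learning. Sections 7 and 8 conclude. Two lemmata are proved in the Appendix.

## 2 Related work

**Known complexity.** UCB-E (Audibert et al., 2010), GapE, UGapE (Gabillon et al., 2012) and the generalized GapE of Antos et al. (2025) are analysed with a constant parameter chosen from the true complexity. We know of no earlier upper or lower error bound specific to A-GapE. Our upper bounds follow these works in using a Hoeffding event and controlling the pull counts on it.

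**Unknown complexity.** Successive Rejects (Audibert et al., 2010) and its multi-bandit extension (Bubeck et al., 2013) lose only a logarithmic factor in the exponent. Carpentier and Locatelli (2016) prove that this loss is unavoidable. Degenne (2023) and Goldberger (2026) give further limits on adaptation, and Balagopalan et al. (2026) convert fixed-confidence algorithms into fixed-budget ones at logarithmic cost. Lower bounds that hold for all algorithms cannot reveal the polynomial loss found here.

We borrow from Carpentier and Locatelli the use of several scales of complexity and the reflection of an arm about $1/2$. The harmonic sum in the proof of Theorem 7 is the one behind Successive Rejects.

**Plug-in allocation rules.** The closest negative result is by Wu and Zhou (2018). They show that OCBA-type ranking and selection procedures have sub-exponential error when the initial sample size is constant, and that a linear initial sample size restores exponential decay. Their argument for OCBA freezes the best arm through a small initial variance estimate. The idea of a freezing event in our Theorem 4 comes from their work. A-GapE uses no variances, so the event is different, and we obtain a rate with a matching upper bound.

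## 3 Multi-Bandit Problem Setup

There are $M$ bandits with $N$ arms in total. Each bandit has at least two arms and a unique best arm. Arm $i$ has rewards in $[0,1]$, mean $\mu_i$ and gap $\Delta_i=|\max_{j\ne i}\mu_j-\mu_i|$, where $j$ ranges over the same bandit.

The arms are partitioned into $G$ *evaluation groups*, each consisting of arms from different bandits. Pulling a group costs one trial and returns a reward for each of its arms. Different pulls are independent, and pulls of the same group are identically distributed. Rewards within a pull may be dependent. The problem is *$r$-order* if all groups have size at least $r$, and *non-overlapping* if all groups are singletons.

For a group $g$ put $\Delta_g=\min_{i\in g}\Delta_i$, and define
$$H=\sum_i\Delta_i^{-2},\qquad \bar H=\sum_g\Delta_g^{-2}.$$
Without overlap, $\bar H=H$. If all groups have size $r$, then $H/r\le\bar H\le H$. The two best arms of a bandit have the same gap and lie in different groups, so $\bar H\ge2\Delta_{\min}^{-2}$.

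Let $\hat\mu_i[s]$ be the average of the first $s$ rewards of arm $i$. At a given moment, $T_g$ is the number of pulls of $g$, and $T_i=T_g$ for $i\in g$. The current estimates are $\hat\mu_i=\hat\mu_i[T_i]$, and $\hat\Delta_i,\hat\Delta_g$ are the gaps computed from them. Final counts are written $T_g(n)$.

The criterion $\ell(n)$ is the maximum over the bandits of the probability of a wrong recommendation. Our upper bounds also hold for the probability that any recommendation is wrong.

## 4 The GapE Algorithm and Its Tunings

> **GapE($l$).** Pull every group $l\ge1$ times. In each of the remaining $n-lG\geq 0$ rounds, choose $a\ge0$ and select a group maximizing $-\hat\Delta_g+\sqrt{a/T_g}$. Finally, recommend an empirically best arm of each bandit.

Ties are broken by any fixed rule. For constant $a$ this is the algorithm of Antos et al., written in terms of groups. When $g$ is selected, every group $f$ satisfies
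$$\sqrt{a/T_f}\le\sqrt{a/T_g}+\hat\Delta_f-\hat\Delta_g.\tag{1}$$

We study three rules for $a$, each with a factor $\eta>0$.

**Known complexity.** Take $a=\eta n/\bar H$.

**Adaptive (A-GapE).** For a fixed width $\beta>0$, take
$$a=\frac{\eta n}{\hat H},\qquad \hat H=\sum_gU_g^{-2},\qquad U_g=\hat\Delta_g+\frac{\beta}{\sqrt{T_g}}.$$
Without overlap and with $\beta=1/\sqrt2$, this is the rule of Gabillon et al. (2011).

**Self-consistent.** Take the largest $a\in(0,n]$ such that
$$\Psi(a):=a\sum_g\Big(\hat\Delta_g+\sqrt{a/T_g}\Big)^{-2}\le\eta n,$$
or $a=0$ if there is none. Here the estimate of the complexity uses the same confidence width as the index.

We call a rule *$\eta$-optimistic* if it depends on the problem only through the observations, and $a\ge\eta n/\sum_g\hat\Delta_g^{-2}$ whenever all estimated gaps are positive. A-GapE is $\eta$-optimistic, and it remains so with any other nonnegative confidence widths.

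## 5 Error probability bounds

For comparison we recall the original guarantee.

**Proposition 1** (Gabillon et al., 2011). *Without overlap, GapE with $l=1$ and $a=4(n-N)/(9H)$ satisfies $\ell(n)\le2Nn\exp(-(n-N)/(144H))$.*

Below, $c$ and $C$ denote positive constants that depend only on $\eta$ and, for A-GapE, on $\beta$. For an integer $S\ge1$ define
$$E_S(h)=\min\left\{\sqrt{\frac nh}+\frac lh,\ \ \frac n{hG^{1/S}}\right\}.$$

**Theorem 2** (Worst-case error of A-GapE). *Let $1/\eta\notin\mathbb N$, $S=\lceil1/\eta\rceil$ and $r\ge1$. Let $\ell^*$ be the supremum of $\ell(n)$ for A-GapE over all SOMMABs with $G$ groups of size $r$ and $\bar H\le h$. If $G\ge S+2$, $h\ge CG$, $l\le cn/G$ and $E_S(h)\ge C\log(rGn)$, then*
$$e^{-CE_S(h)}\le\ell^*\le e^{-cE_S(h)}.$$

This follows from the next three theorems, which hold for every $\eta>0$.

**Theorem 3** (Upper bound). *Let $S=\lceil1/\eta\rceil$ and $l\le cn/G$. On every SOMMAB, A-GapE satisfies $\ell(n)\le2Nn\,e^{-cE_S(\bar H)}$.*

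**Theorem 4** (Square-root barrier). *Let $0<\Delta\le1/4$. Consider any non-overlapping problem containing a bandit with Bernoulli arms of means $\frac12+\Delta,\frac12,\frac12$, whose further arms, if any, always return $0$. Let $u$ be the least even integer with*
$$u\ge\max\left\{l,\ 4/\Delta^2,\ 2(2+\beta)\sqrt{\eta n}/\Delta\right\}.$$
*Then A-GapE has $\ell(n)\ge(u+1)^{-7}e^{-48u\Delta^2}$.*

**Theorem 5** (Polynomial barrier). *Let $S=\lfloor1/\eta\rfloor+1$, $K\ge S+2$ and $h\ge CK$. The following hold for every $l$.*

*(a) For every $\eta$-optimistic rule there is a single $K$-armed bandit with $H\le h$ on which*
$$\ell(n)\ge\frac1C\exp\Big(-\frac{Cn}{hK^{1/S}}\Big).$$

*(b) If $n\le c\,hK^{1/S}$, there is a non-overlapping problem with $K-1$ two-armed bandits and $H\le h$ on which A-GapE has $\ell(n)\ge1/4$.*

The other two tunings behave as follows.

**Theorem 6** (Threshold for known complexity).

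*(a) If $\eta<1$, $a=\eta n/\bar H$ and $l\le cn/G$, then $\ell(n)\le2Nn\,e^{-cn/\bar H}$ on every SOMMAB.*

*(b) Let $\eta>1$ and $r\ge1$, and let $G\ge18$ be even. There are two SOMMABs with $G$ groups of size $r$ and identical gaps such that, for every $l$, every $n\ge lG$ and every constant $a\ge\eta n/H$, one of them has*
$$\ell(n)\ge\frac14\exp\Big(-\frac{Cn}{GH}\Big).$$

**Theorem 7** (Self-consistent tuning). *With $\eta=1/(400(1+\log G))$ and $l\le n/(2G)$, the self-consistent rule satisfies, on every SOMMAB,*
$$\ell(n)\le2Nn\exp\Big(-\frac{\eta n}{162\bar H}\Big).$$

By Theorem 1 of Carpentier and Locatelli (2016), the order $n/(\bar H\log G)$ cannot be improved uniformly over problems, even for a single bandit.

**Remark 8** (The $r$-order bound). The last part of the main theorem of Antos et al. takes $l=152$ and
$$a=\frac{rn-N+1}{(1+2c_0)^2H-Q_0},\qquad\text{where }c_0<\tfrac17\text{ and }Q_0>0.$$
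It asserts that $\ell(n)<2Nn\exp(-(rn-N+1)/(41H-36))$. For groups of size $r$ and $n\ge152G$, this tuning has
$$a\ge\frac{151}{152}\cdot\frac{49}{81}\cdot\frac{rn}H>0.6\,\frac{rn}H.$$
For every $r\ge2$, Theorem 6(b) therefore applies with $\eta=1.2$. Fixing a large $G$ and letting $n\to\infty$ contradicts the assertion.

The gap is in their inductive step, which needs every arm whose count increases to have a maximal index. An arm that is merely carried along by its group need not have one. Theorem 6(a) gives a valid bound, with $\bar H$ in place of $H/r$.

**Remark 9** (Choice of $l$). For A-GapE, the initialization does not affect the order of the worst-case exponent until $l$ reaches $\sqrt{nh}$. Exponential decay requires $l$ linear in $n$. Even then, as $n\to\infty$, the exponent is at most of order $n/(Gh)$, which uniform allocation already achieves.

**Example 1** (Comparison). On Bernoulli arms with means $\frac34,\frac12,\frac12$, Theorems 3 and 4 give $\ell(n)=\exp(-\Theta(\sqrt n))$ for all fixed $\eta,\beta,l$. For $x=n/\bar H$ and bounded $l$, the worst-case exponents have the following orders.

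| Rule | Exponent |
|---|---|
| Uniform allocation | $x/G$ |
| A-GapE, $\eta\in[2,8]$ (the range favoured by simulations) | $\min\{\sqrt x,\ x/G\}$ |
| A-GapE, $\eta=0.66$ (the factor of Antos et al.) | $\min\{\sqrt x,\ x/G^{1/2}\}$ |
| A-GapE, $\eta=4/9$ (the factor of Proposition 1) | $\min\{\sqrt x,\ x/G^{1/3}\}$ |
| Self-consistent GapE | $x/\log G$ |

### 5.1 Proofs of the upper bounds

For $L>0$ let
$$\mathcal E_L=\left\{|\hat\mu_i[s]-\mu_i|\le\sqrt{L/s}\ \text{ for all arms } i\text{ and all } s\le n\right\}.$$
Hoeffding's inequality gives $\mathbb P(\mathcal E_L^c)\le2Nne^{-2L}$.

Write $w_g=\sqrt{L/T_g}$ and $w=\min_gw_g$. Fix $0<\varepsilon\le1/12$ and put $\kappa=(1+24\varepsilon)/(1-4\varepsilon)$. Call a moment after the initialization *regular* if all selections before it used $a\ge L/\varepsilon^2$. The next lemma, proved in the Appendix, allows any overlap and any variation of $a$ above this level.

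**Lemma 10.** *On $\mathcal E_L$ the following hold.*

*(i) At every regular moment, every group satisfies*
$$w_g\le2\varepsilon\Delta_g+3w,\qquad|\hat\Delta_g-\Delta_g|\le4\varepsilon\Delta_g+6w.\tag2$$
*In particular,*
$$\Delta_g\le\tfrac32\hat\Delta_g+9w_g.\tag3$$

*(ii) Suppose that all moments are regular and some recommendation is wrong. Then $T_g(n)\le81L\bar H$ for all $g$, and whenever a group $g$ is selected,*
$$\Delta_g\le\kappa\sqrt{a/T_g}.\tag4$$

**Proof of Theorem 3.** Since $(S-1)\eta<1$, we can choose $\varepsilon\le1/12$ with
$$3\varepsilon+(S-1)\eta\kappa^2(1+15\varepsilon)^2<1.\tag5$$
Assume $lG\le\varepsilon n$, and put
$$x=\frac n{\bar H},\qquad Q=G^{1/S},\qquad L=\min\left\{\frac{\varepsilon\beta\sqrt{\eta x}}9,\ \frac{\varepsilon^3x}Q\right\}.$$
In Steps 1–3 we assume $L\ge\beta^2$ and show that there is no error on $\mathcal E_L$.

**Step 1: all moments are regular.** At a regular moment, (3) gives $\Delta_g\le(9\sqrt L/\beta)U_g$. Hence $\hat H\le81L\bar H/\beta^2$, and
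$$a\ge\frac{\eta x\beta^2}{81L}\ge\frac L{\varepsilon^2}.$$
So the next moment is regular too, and the claim follows by induction.

**Step 2: an error leaves room for only $S-1$ scales.** Suppose that some recommendation is wrong. Put $t_g=T_g(n)-1$, and call $g$ *heavy* if
$$t_g>\varepsilon n/G\qquad\text{and}\qquad t_g>\varepsilon x/\Delta_g^2.$$
The sum of $t_g$ over the other groups is at most $2\varepsilon n$. By Lemma 10(ii),
$$t_g\le81L\bar H\le81\varepsilon^3n/Q\le Q^{S-1}\varepsilon n/G.$$
The heavy groups are therefore partitioned into the classes
$$\mathcal C_j=\left\{g\text{ heavy}:\ Q^{j-1}<\frac{t_g}{\varepsilon n/G}\le Q^j\right\},\qquad1\le j\le S-1.$$

**Step 3: each class uses little more than $\eta n$ trials.** Let $g\in\mathcal C_j$. Since $t_g>l$, the last pull of $g$ occurs after the initialization. Consider that selection, at which $T_g=t_g$. Every $f\in\mathcal C_j$ satisfies
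$$\Delta_f^2>\frac{\varepsilon x}{t_f}\ge\frac{\varepsilon x}{Qt_g}\ge\frac L{\varepsilon^2t_g}\ge\frac{w^2}{\varepsilon^2}.$$
Using $\beta^2\le L$ and (2), we get
$$U_f\le\hat\Delta_f+w_f\le(1+6\varepsilon)\Delta_f+9w\le(1+15\varepsilon)\Delta_f.$$
Thus $\hat H\ge(1+15\varepsilon)^{-2}\sum_{f\in\mathcal C_j}\Delta_f^{-2}$ at this moment, and (4) yields
$$t_g\le\kappa^2(1+15\varepsilon)^2\,\eta n\,\frac{\Delta_g^{-2}}{\sum_{f\in\mathcal C_j}\Delta_f^{-2}}.$$
Summing within each class, and using $G\le\varepsilon n$ and (5), gives the contradiction
$$n=G+\sum_gt_g\le3\varepsilon n+(S-1)\kappa^2(1+15\varepsilon)^2\eta n<n.$$

**Step 4: conclusion.** We have shown that
$$\ell(n)\le2Nn\,e^{-2L/(1+\beta^2)}$$
when $L\ge\beta^2$. For $L<\beta^2$ this bound is trivial, because $2Nn\ge8>e^2$.

Next let $L'=l/(4\bar H)$. On $\mathcal E_{L'}$, the initialization alone makes every final estimation error at most $1/(2\sqrt{\bar H})<\Delta_{\min}/2$. Hence also $\ell(n)\le2Nne^{-2L'}$. Since $\max\{L,L'\}\ge cE_S(\bar H)$, the theorem follows. ∎

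**Proof of Theorem 6(a).** Choose $\varepsilon\le1/12$ with $\varepsilon+\kappa^2\eta<1$, assume $lG\le\varepsilon n$, and put $L=\varepsilon^2a$. Then all moments are regular. An error on $\mathcal E_L$ would give $T_g(n)\le l+\kappa^2a/\Delta_g^2$ for all $g$, by (4). These bounds sum to less than $n$, which is impossible. ∎

**Proof of Theorem 7.** Take $\varepsilon=1/12$, so that $\kappa=9/2$. Put $L=\eta n/(324\bar H)$ and $a_0=144L\le n$, and work on $\mathcal E_L$.

At a regular moment, (3) gives $\Delta_g\le\frac32(\hat\Delta_g+\sqrt{a_0/T_g})$. Hence $\Psi(a_0)\le\frac94a_0\bar H=\eta n$, so the rule picks $a\ge a_0=L/\varepsilon^2$. By induction all moments are regular.

Suppose that there is an error. Order the groups by increasing gap. Consider a selection of the $k$th group $g$, and put $\rho=\sqrt{a/T_g}\ge12w$. By (4), (2) and (1), each of the first $k$ groups $f$ satisfies
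$$\hat\Delta_f\le\tfrac43\cdot\tfrac92\rho+\tfrac12\rho=\tfrac{13}2\rho,\qquad\sqrt{a/T_f}\le\tfrac{15}2\rho.$$
Therefore $\eta n\ge\Psi(a)\ge ka/(14\rho)^2=kT_g/196$. It follows that $T_g(n)\le l+196\eta n/k$. Summing over $k$ gives $n\le n/2+196\eta n(1+\log G)<n$, a contradiction. ∎

### 5.2 Proofs of the lower bounds

The Bernoulli divergence satisfies
$$\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}\le\frac{16}3(p-p')^2\qquad\text{for }p'\in[\tfrac14,\tfrac34].\tag6$$
We also use the Pinsker and Bretagnolle–Huber inequalities (Lattimore and Szepesvári, 2020, Chapter 14). They say that the two error probabilities of any test between laws at Kullback–Leibler divergence $\mathrm{KL}$ sum to at least
$$\max\left\{1-\sqrt{\mathrm{KL}/2},\ \tfrac12e^{-\mathrm{KL}}\right\}.\tag7$$

**Proof of Theorem 4.** Number the three Bernoulli arms $1,2,3$, with arm $1$ the best.

**Step 1: a freezing event.** Let $A$ be the event that

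- $\hat\mu_1[s]\le\frac12-\Delta$ for all $s\le u$;
- for $j=2,3$, we have $\hat\mu_j[s]\ge\frac12$ for all $s\le u$, and $\hat\mu_j[u]=\frac12$;
- for $j=2,3$, we have $|\hat\mu_j[s]-\frac12|\le u^{-1/2}$ for all $s>u$.

Every sequence of length $u$ has a cyclic shift whose running averages are all at most its overall average: start just after a maximum of the centred partial sums. Likewise, some shift has all running averages at least the overall average. Conditionally on its sum, an i.i.d. Bernoulli sequence thus has each of these properties with probability at least $1/u$. Moreover (Cover and Thomas, 2006, Theorem 11.1.4),
$$\mathbb P(\mathrm{Bin}(u,p)=k)\ge(u+1)^{-1}e^{-u\,\mathrm{kl}(k/u,p)}.$$

For arm $1$ take $k=\lfloor u(\frac12-\Delta)\rfloor$. Then $k/u\ge\frac12-2\Delta$, and (6) bounds the divergence by $48\Delta^2$. For arms $2$ and $3$ take $k=u/2$. The first two conditions therefore hold together with probability at least $(u+1)^{-6}e^{-48u\Delta^2}$.

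For independent centred variables $Y_s$, the Hájek–Rényi (1955) inequality states that
$$\mathbb P\big(\exists s>u:\ |Y_{u+1}+\dots+Y_s|>\lambda s\big)\le\lambda^{-2}\sum_{s>u}\frac{\mathrm{Var}\,Y_s}{s^2}.$$
With variance $1/4$ and $\lambda=u^{-1/2}$, the right side is at most $1/4$. So the third condition has conditional probability at least $9/16$, and
$$\mathbb P(A)\ge(u+1)^{-7}e^{-48u\Delta^2}.$$

**Step 2: the algorithm errs on $A$.** On $A$ we always have $\hat\mu_2,\hat\mu_3\ge\frac12-\frac\Delta2$. Suppose that arm $1$ is selected when $T_1=u$. Then arms $2$ and $3$ are empirically the two best, so
$$\hat\Delta_2=\hat\Delta_3=|\hat\mu_2-\hat\mu_3|,\qquad\hat\Delta_1\ge\hat\Delta_2+\Delta/2.$$
By (1),
$$\sqrt{a/u}\ge\Delta/2+\sqrt{a/T_j}\qquad(j=2,3).\tag8$$
In particular $T_2,T_3>u$. Hence $U_2\le(2+\beta)/\sqrt u$ and $\hat H\ge u/(2+\beta)^2$. This gives
$$\sqrt{a/u}\le(2+\beta)\sqrt{\eta n}/u\le\Delta/2,$$
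which contradicts (8), since $a>0$. As $u\ge l$, we conclude that $T_1(n)\le u$. Arm $1$ ends with an empirical mean below that of arm $2$ and is not recommended. ∎

**Proof of Theorem 5.** Since $S\eta>1$, we can choose $\varepsilon\le1/8$ with
$$\varepsilon+\sqrt{(1+3\varepsilon)/\eta}<\sqrt S.\tag9$$
Assume $h\ge16K/\varepsilon^{S+1}$. In both parts, the initialization requires $n\ge lK$.

**Step 1: the layers.** Let $q=\lfloor(K/(S+2))^{1/S}\rfloor$, so that $q\ge K^{1/S}/6$. Define layer sizes
$$K_s=q^{S+1-s}\quad(2\le s\le S),\qquad K_1=K-2-\sum_{s\ge2}K_s\ \ge\ q^S.$$
For $1\le s\le S$ put $R_s=2+\sum_{j>s}K_j$. Then $R_s\le K$ and $R_s\le(S+1)K_s/q$. Define
$$H_s=\varepsilon^{S+1-s}h,\qquad D_s^2=\frac{K_s}{H_s},\qquad\theta_s^2=\frac{R_s}{\varepsilon H_s},\qquad\tau_s=\Big\lceil\frac n{\varepsilon^2K_s}\Big\rceil,\qquad d^2=\frac4h.$$
Both $D_s$ and $\theta_s$ lie in $[d,\frac14]$, and $64l\le\tau_1\le\dots\le\tau_S$. Since $\tau_s\le2n/(\varepsilon^2K_s)$,
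$$\tau_s\theta_s^2\le\frac{12(S+1)}{\varepsilon^{S+3}}\cdot\frac n{hK^{1/S}}.\tag{10}$$

Define two bandits, with laws $\mathbb P_+$ and $\mathbb P_-$, as follows. Arm $1$ is Bernoulli with mean $\frac12\pm d$. Arm $2$ always returns $\frac12$. Layer $s$ consists of $K_s$ arms that always return $\frac12-D_s$. The best arm is $1$ under $\mathbb P_+$ and $2$ under $\mathbb P_-$. In both cases
$$H\le\frac2{d^2}+\sum_sH_s\le\frac h2+\frac h7\le h-K.\tag{11}$$

**Step 2: each layer takes more than $n/S$ trials.** Let
$$A_s=\{\hat\mu_1[\tau_s]\ge\tfrac12+\theta_s\},\qquad A=A_1\cap\dots\cap A_S.$$
Suppose that $A$ holds and arm $1$ is selected when $T_1=\tau_s$. Then $\hat\Delta_1=\hat\Delta_2\ge\theta_s$, and the arms of layer $j$ have estimated gap $\hat\Delta_1+D_j$. Since $K\le\varepsilon H_s/16$,
$$\sum_i\hat\Delta_i^{-2}\le\sum_{j\le s}H_j+\frac{R_s}{\theta_s^2}\le\Big(\frac1{1-\varepsilon}+\varepsilon\Big)H_s\le(1+3\varepsilon)H_s-K.\tag{12}$$
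The rule is $\eta$-optimistic, so $a\ge\eta n/((1+3\varepsilon)H_s)$. By (1) and (9), every arm $i$ of layer $s$ satisfies
$$\frac1{\sqrt{T_i}}\le\frac1{\sqrt{\tau_s}}+\frac{D_s}{\sqrt a}\le\sqrt{\frac{K_s}n}\left(\varepsilon+\sqrt{\frac{1+3\varepsilon}\eta}\right)<\sqrt{\frac{SK_s}n}.\tag{13}$$
So layer $s$ has received more than $n/S$ trials. If $T_1(n)>\tau_S$, this happens for all $S$ layers, which is impossible. Therefore $T_1(n)\le\tau_S$ on $A$.

**Step 3: the error probability.** The event $A$, and on it the recommendation $J$, are determined by the first $\tau_S$ rewards of arm $1$. On $A$ these rewards contain more ones than zeros, so each such sequence is at least as likely under $\mathbb P_+$ as under $\mathbb P_-$. Hence
$$\mathbb P_+(J\ne1)+\mathbb P_-(J=1)\ge\mathbb P_-(A)\ge\prod_s\mathbb P_-(A_s).$$
The last step is the inequality of Harris (1960): increasing events of independent Bernoulli variables are positively correlated.

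Let $p=\frac12+\theta_s+\tau_s^{-1/2}<1$. If arm $1$ had mean $p$, Chebyshev's inequality would give $A_s$ probability at least $3/4$. By data processing, (6) and $d\le\theta_s$,
$$\frac34\log\frac1{\mathbb P_-(A_s)}-\log2\le\tau_s\,\mathrm{kl}(p,\tfrac12-d)\le\frac{32}3\left(4\tau_s\theta_s^2+1\right).$$
Thus $\mathbb P_-(A_s)\ge\exp(-57\tau_s\theta_s^2-16)$. Together with (10), this proves (a).

**Step 4: two-armed bandits.** Pair each arm other than arm $2$ with its own copy of arm $2$. This gives $K-1$ bandits with $H=2/d^2+2\sum_sH_s\le h$. By (10), the hypothesis of (b) with a small enough $c$ ensures that $\tau_s\theta_s^2\le\min\{\beta^2,\frac12\}$ for all $s$.

Consider the first selection, if there is one, of an arm with count $\tau_s$. All counts are then at most $\tau_s$, so $U_i^{-2}\le\tau_s/\beta^2\le\theta_s^{-2}$ for every arm. As in (12), $\hat H\le2(1+3\varepsilon)H_s$. As in (13), each of the $2K_s$ arms in the bandits built from layer $s$ has $T_i^{-1/2}<\sqrt{2SK_s/n}$. These arms have again received more than $n/S$ trials in total.

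It follows that $T_1(n)\le\tau_S$ on every run. Since $d^2=2\varepsilon^2\theta_S^2$, the divergence between the two laws of the first $\tau_S$ rewards is at most
$$\tfrac{64}3\tau_Sd^2\le\tfrac{64}3\varepsilon^2\le\tfrac13.$$
By (7), one of the two error probabilities exceeds $1/4$. ∎

**Proof of Theorem 6(b).** Choose $\varepsilon\le1/8$ with $\varepsilon+\sqrt{(1+2\varepsilon)/\eta}<1$. Write $G=2b+2$, and put $D^2=\varepsilon/(2r)$ and $d^2=1/(2rb)$. Both $D$ and $d$ are at most $1/4$.

Take $b+1$ blocks of $r$ two-armed bandits each. Within a block, the first arms form one group and the second arms form another. In every block, $r-1$ bandits have constant rewards $0$ and $1$. In each of $b$ *ordinary* blocks, the remaining bandit has constant rewards $\frac12$ and $\frac12-D$. In the last block, it has one arm constant at $\frac12$ and one Bernoulli arm with mean $\frac12\pm d$. For either sign,
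$$H=\frac{2b}{D^2}+\frac2{d^2}+2(r-1)(b+1)\le(1+2\varepsilon)\frac{2b}{D^2}\le\frac5{2\varepsilon d^2}.$$

Let $\tau=\lceil n/(2b\varepsilon^2)\rceil\ge l$. If a group with count $\tau$ were selected, then by (1) each of the $2b$ ordinary groups would satisfy
$$\frac1{\sqrt{T_f}}\le\frac1{\sqrt\tau}+\frac D{\sqrt a}\le\sqrt{\frac{2b}n}\left(\varepsilon+\sqrt{\frac{1+2\varepsilon}\eta}\right)<\sqrt{\frac{2b}n}.$$
These groups would then have used more than $n$ trials. So the Bernoulli arm is observed at most $\tau$ times. By (6) and (7), one of the two problems has
$$\ell(n)\ge\tfrac14\exp\left(-\tfrac{64}3\tau d^2\right).$$
Finally, $\tau d^2\le5n/(2\varepsilon^3bH)\le Cn/(GH)$. ∎

**Proof of Theorem 2.** The function $E_S$ is decreasing and $N=rG$. So the upper bound follows from Theorem 3, with the prefactor absorbed by the assumption on $E_S(h)$.

For the lower bound, first let $r=1$. Apply Theorem 4 to a single bandit with $G$ arms and $\Delta^2=6/h$. Its complexity is at most $h/2+4G\le h$. Since $E_S(h)\ge1$, we have $n\ge h$ and hence $u\le Cn$. This gives
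$$\log(1/\ell^*)\le C\left(\sqrt{n/h}+l/h+\log n\right).$$
As $1/\eta\notin\mathbb N$, Theorem 5(a) applies with the same $S$ and with $K=G$. It gives
$$\log(1/\ell^*)\le C\left(1+n/(hG^{1/S})\right).$$
The smaller of these two bounds is at most $CE_S(h)$.

For $r>1$, take $r$ copies of the bandit, group the copies of each arm, and let them return the same reward. This changes neither $\bar H$ nor the run of the algorithm. ∎

On these replicated problems $\bar H=H/r$, and the rule $a=\eta rn/\sum_i(\hat\Delta_i+\beta/\sqrt{T_i})^{-2}$ coincides with A-GapE. The lower bound therefore also covers direct substitution of an estimate of $H$ into the tuning $a=\eta rn/H$.

## 6 Applications to sequential support network learning

In sequential support network learning (SSNL), each entity is a bandit whose arms are its candidate partner sets. A joint trial gives feedback to all its participants. When the candidates are single partners, a problem with strong duality is a graph: vertices are bandits and edges are evaluation groups.

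**Corollary 11.** *Theorems 4 and 5(a), with $\bar H$ in place of $H$, hold for $2$-order SSNL problems on wheel graphs. In particular, A-GapE with fixed $l$ has error $\exp(-\Theta(\sqrt n))$ on a fixed problem with four entities.*

**Proof.** Put the $K$-armed bandit of the theorem at the hub of a wheel with $K$ spokes. Give the three arms of each rim entity the constant rewards $1,0,0$, so that their true and estimated gaps equal $1$. Each spoke then has the true and estimated gap of its hub arm.

The proof of Theorem 4 uses only the indices of three spokes and a lower bound on $\hat H$, so it is unchanged. The rim edges add $K$ to both $\bar H$ and $\sum_g\hat\Delta_g^{-2}$, which (11) and (12) allow for. The last claim follows by taking $K=3$ and applying Theorem 3. ∎

An $r$-order SSNL problem with $M$ entities and at most $K$ candidates each has $G\le MK/r$. The self-consistent rule thus achieves an exponent of order at least $n/(\bar H\log(MK/r))$ without any information about the rewards.

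## 7 Discussion and Conclusion

The exponential guarantee of GapE depends on its tuning. With known complexity, it survives for every exploration factor below $1$ and loses a factor of order $G$ above $1$. With the plug-in estimate of A-GapE, it is replaced by the rate of Theorem 2. Both losses of A-GapE can be avoided while keeping the same index and recommendation rule.

These are worst-case statements, so they do not conflict with good simulation results on a few arms at moderate budgets. The square-root barrier uses a tie between inferior arms. Such ties are allowed by the model and leave $H$ finite. In SSNL they arise when two candidate sets differ by a partner with no effect.

We have not optimized the constants, and we do not claim to improve the value $41$ for non-overlapping problems.

## 8 Future Work

- **Critical factors.** When $1/\eta$ is an integer, the values of $S$ in Theorems 3 and 5 differ by one. Both theorems still apply, but the exact power of $G$ remains open. Theorem 6 likewise leaves out $\eta=1$.
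- **Variances.** The adaptive version of GapE-V is not analysed here. Its estimated variances may create further freezing events.
- **Sharp constants.** On the three-armed problem of Example 1, it is open whether $n^{-1/2}\log(1/\ell(n))$ converges, and to what limit.

## Appendix A. Proofs of the Lemmata

Lemma 10 rests on a stability property of gaps. For $y\in\mathbb R^K$ write $\Delta_i(y)=|\max_{j\ne i}y_j-y_i|$, with ties allowed.

**Lemma 12.** *Let $0\le\lambda\le1$ and $v\ge0$. If $|z_i-y_i|\le\lambda\Delta_i(y)+v$ for all $i$, then $|\Delta_i(z)-\Delta_i(y)|\le2\lambda\Delta_i(y)+2v$ for all $i$.*

**Proof.** Fix $i$, and let $p=\max_{j\ne i}y_j$ and $y^*=\max\{p,y_i\}$. We claim that for $j\ne i$,
$$\Delta_j(y)\le\Delta_i(y)+p-y_j.$$
If $y_j=y^*$, then $p=y_j$ and $\Delta_j(y)\le y^*-y_i=\Delta_i(y)$. Otherwise $\Delta_j(y)=y^*-y_j$, and the claim follows from $y^*-p\le\Delta_i(y)$.

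Since $\lambda\le1$, the claim gives $z_j\le p+\lambda\Delta_i(y)+v$ for every $j\ne i$. For an index $j$ attaining $p$, it also gives $z_j\ge p-\lambda\Delta_i(y)-v$. So $\max_{j\ne i}z_j$ is within $\lambda\Delta_i(y)+v$ of $p$. By assumption, $z_i$ is within the same distance of $y_i$. ∎

**Proof of Lemma 10.** Write $w_i=\sqrt{L/T_i}$, so that $|\hat\mu_i-\mu_i|\le w_i$ on $\mathcal E_L$.

(i) We show by induction that at every regular moment
$$w_i\le2\varepsilon\Delta_i+3w\qquad\text{for all arms }i.\tag{14}$$
After the initialization, all $w_i$ equal $w$. Now let $g$ be selected with $a\ge L/\varepsilon^2$. Multiplying (1) by $\sqrt{L/a}\le\varepsilon$, and using $\hat\Delta_f\le\hat\Delta_i$ for $i\in f$, gives
$$w_i\le\varepsilon\hat\Delta_i+w_g\qquad\text{for all arms }i.$$
Apply Lemma 12 in each bandit with $y=\hat\mu$ and $z=\mu$. It gives $(1-2\varepsilon)\hat\Delta_i\le\Delta_i+2w_g$, and hence $\hat\Delta_i\le2\Delta_i+4w_g$. So, just before the pull,
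$$w_i\le2\varepsilon\Delta_i+2w_g.$$

The pull does not increase any $w_i$. If it leaves $w$ unchanged, then (14) persists. Otherwise the new value of $w$ is $\sqrt{L/(T_g+1)}\ge w_g/\sqrt2$, and the last display implies (14) because $2\sqrt2<3$.

Next apply Lemma 12 with $y=\mu$ and $z=\hat\mu$, using (14). This gives $|\hat\Delta_i-\Delta_i|\le4\varepsilon\Delta_i+6w$ for every arm. Taking minima over the arms of a group yields (2). Inequality (3) follows from $4\varepsilon\le1/3$ and $w\le w_g$.

(ii) Suppose that an inferior arm $j$ is recommended in a bandit with best arm $i$. Since $\Delta_i\le\Delta_j$, at the final moment (14) gives
$$\Delta_j\le w_i+w_j\le4\varepsilon\Delta_j+6w.$$
Thus $\Delta_{\min}\le9w$ at the end. The same holds at all earlier moments, because $w$ never increases. In particular,
$$T_g(n)\le81L/\Delta_{\min}^2\le81L\bar H.$$

Let $f$ be a group with $\Delta_f=\Delta_{\min}$. By (2), $\hat\Delta_f\le18w$ throughout. When $g$ is selected, (1) and (2) therefore give
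$$\sqrt{a/T_g}\ge\hat\Delta_g-\hat\Delta_f\ge(1-4\varepsilon)\Delta_g-24w.$$
Since $w\le w_g\le\varepsilon\sqrt{a/T_g}$, this proves (4). ∎
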